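# When Is Score Fusion Exact? Rigidity and Unique Factorization of Diffusion Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

ScoreFusion, classifier-free guidance and compositional generation all run a diffusion sampler on a linear combination of pre-trained scores. We ask when this combination is again the score of a diffused distribution. For barycenter weights and for guidance, we answer the question over all probability measures: it happens exactly when the models differ by translating an independent Gaussian factor. For arbitrary real weights and smooth positive densities on boxes, we prove a unique factorization theorem. Each density splits into indecomposable factors, and the scores of distinct factors are linearly independent. Every exact fusion in this class therefore recombines whole factors of the given models, and the known sufficient condition for compositional generation is also necessary. Noise-dependent weights create no new exact fusions in this class. On unbounded domains the factorization theorem fails, as we show with Gaussian mixtures that compose exactly in nonlinear features. The proofs study the complex zeros of the noised densities.

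## 1 INTRODUCTION

This paper determines when pre-trained diffusion models can be combined exactly by adding their scores.

The question comes from ScoreFusion (Liu et al., 2025). That method approximates a target by a Kullback–Leibler (KL) barycenter of auxiliary populations, whose score is a weighted average of the auxiliary scores. It learns the weights by regression and then averages the *noised* scores inside the sampler. The analysis of this sampler (Lemma 6 there) takes for granted that the average is the score of one diffused distribution at every noise level. We call a fusion *exact* when this is true. The same identity would justify classifier-free guidance (Ho and Salimans, 2022) and composable diffusion (Liu et al., 2022).

Exactness is known to fail in examples. Du et al. (2023) observed that noising does not commute with products, and Chidambaram et al. (2024) and Bradley and Nakkiran (2024) gave counterexamples for guidance. Razafindralambo et al. (2026) showed that averaging centered isotropic Gaussians is exact only when their variances agree. Soiffer et al. (2026) computed the output for centered Gaussians with commuting covariances. Skreta et al. (2025) correct the discrepancy with Feynman–Kac weights.

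In the other direction, Bradley et al. (2025) proved exactness under a condition called Factorized Conditionals, in which each concept changes its own independent block of coordinates. Alesiani et al. (2026) derived exact rules assuming conditional independence at every noise level. Outside special Gaussian families, we know of no earlier description of all exact cases in terms of the data distributions.

Our contributions are the following.

- **Rigidity for arbitrary distributions.** Barycentric fusion and guidance are exact if and only if the models differ by a translation of an independent Gaussian factor (Theorem 2). No density, moment or support condition is needed. This follows from a general constraint on linear relations among scores (Theorem 1).
- **Unique factorization.** For smooth positive densities on boxes, we find every linear relation among their scores (Theorem 3). The dimension, the number of models and the weights are arbitrary, and the boxes may be disjoint. In this class, the converse of the theorem of Bradley et al. (2025) follows.
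- **A new kind of exact composition.** On $\mathbb R^2$ there is an exact composition of distributions that do not factorize in any linear coordinates (Theorem 4).

The method is to continue the noised densities to complex arguments. Their zeros become poles of the scores, and a linear relation must cancel every pole. The use of entire functions goes back to Cramér's decomposition theorem (see Linnik and Ostrovskii, 1977). The conclusion of Theorem 2 resembles the equality case of the Brascamp–Lieb inequality (Valdimarsson, 2008). Our main new step recovers an indecomposable density from connected sheets of its zero set, using imaginary noise variance.

Section 2 fixes the setting. Section 3 treats arbitrary distributions, Section 4 states the factorization theorem, and Section 5 gives the nonlinear example. Section 6 concludes. All proofs are in the Supplementary Materials.

## 2 PRELIMINARIES AND SETUP

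### 2.1 Notations

A *law* is a Borel probability measure on $\mathbb R^d$. We write $\gamma_t=\mathcal N(0,tI)$, $\Delta_k$ for the probability simplex, and $\mathrm i=\sqrt{-1}$. On $\mathbb C^d$, the product $\xi\cdot v=\sum_j\xi_jv_j$ is bilinear. For $B\subset\{1,\dots,d\}$, $x_B$ is the corresponding subvector of $x$.

### 2.2 Diffusion Scores

For a law $\mu$ and $t>0$, let $u_\mu(t,\cdot)$ be the density of $\mu*\gamma_t$, and let $s_\mu=\nabla\log u_\mu$ be its score. Then $\partial_tu_\mu=\frac12\Delta u_\mu$. For laws $\mu_1,\dots,\mu_k$ we write $u_i$ and $s_i$.

The Ornstein–Uhlenbeck forward process has marginals of the form $\alpha(X+\sqrt t\,G)$ with $G$ standard Gaussian. Its scores are $\alpha^{-1}s_\mu(t,x/\alpha)$. They satisfy the same linear relations, so all our results apply to it.

### 2.3 Exact Fusion

For $\boldsymbol\lambda\in\mathbb R^k$, put $s_{\boldsymbol\lambda}=\sum_i\lambda_is_i$.

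**Definition 1.** The fusion of $\mu_1,\dots,\mu_k$ with weights $\boldsymbol\lambda$ is *exact* if there is a law $\nu$ with $s_\nu(t,\cdot)=s_{\boldsymbol\lambda}(t,\cdot)$ for all $t$ in some open interval.

By analyticity, the identity then holds for all $t>0$. Bounded convergence gives $\sqrt t\,s_\mu(t,\sqrt t\,x)\to-x$ as $t\to\infty$, so exactness forces $\sum_i\lambda_i=1$. We assume this normalization throughout.

We call $\boldsymbol\lambda$ *resonant* if some nonempty subfamily of the weights sums to zero. The following are not resonant:

- positive weights;
- guidance weights $(w,1-w)$ with $w\notin\{0,1\}$;
- the weights of $s_b+\sum_iw_i(s_i-s_b)$ when every $w_i>1$.

The composition $s_1+s_2-s_b$ is resonant.

## 3 RIGIDITY FOR ARBITRARY DISTRIBUTIONS

### 3.1 Linear Relations Among Scores

Gaussian scores are affine, so we first study relations modulo affine functions. Define

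$$R_t=\Big\{c\in\mathbb R^k:\ \sum_ic_is_i(t,x)\text{ is affine in }x\Big\},\qquad R=\bigcap_{t>0}R_t .$$

**Theorem 1.** *Let $\mu_1,\dots,\mu_k$ be arbitrary laws. Then $R_t=R$ for all but countably many $t$. Moreover, there is a family $\mathcal F$ of nonempty subsets of $\{1,\dots,k\}$ such that*

$$R=\Big\{c:\ \sum_{i\in S}c_i=0\ \text{ for all }S\in\mathcal F\Big\}.$$

Thus a relation at one generic noise level persists at all levels, up to an affine term. This is what allows us to treat weights that depend on the noise level.

### 3.2 Barycenters and Guidance

We call $\mu_1,\dots,\mu_k$ a *Gaussian shift family* if, for some subspace $E$,

$$\mu_i=\mathcal N(m_i,\Sigma)\otimes\rho\quad\text{on }E\oplus E^\perp,$$

with a common $\Sigma\succeq0$ and a common law $\rho$. The case $E=\{0\}$ means that the laws coincide.

**Theorem 2.** *Suppose that all $\lambda_i>0$, or that $k=2$ and $\lambda_1\lambda_2\ne0$. The fusion of arbitrary laws $\mu_1,\dots,\mu_k$ is exact if and only if they form a Gaussian shift family. In that case $\nu=\mathcal N(\sum_i\lambda_im_i,\Sigma)\otimes\rho$.*

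Liu et al. (2025) assume compactly supported densities. In that setting even a freely chosen schedule $\boldsymbol\lambda(t)$ does not help.

**Corollary 1.** *Let $\mu_1,\dots,\mu_k$ have compactly supported densities, and let $\nu$ be any law. For all but countably many $t$, an identity $s_\nu(t,\cdot)=s_{\boldsymbol\lambda}(t,\cdot)$ with non-resonant $\boldsymbol\lambda$ implies $\mu_1=\dots=\mu_k=\nu$. In particular, if $\nu$ is none of the $\mu_i$, then*

$$\min_{\boldsymbol\lambda\in\Delta_k}\ \mathbb E_{X\sim\nu*\gamma_t}\,|s_\nu(t,X)-s_{\boldsymbol\lambda}(t,X)|^2>0$$

*for all but countably many $t$.*

The ScoreFusion regression is therefore misspecified for every new target.

Rigidity can also be stated in terms of generated samples. For $\eta\ge0$, consider the sampler

$$dY=\tfrac{1+\eta}{2}\,s_{\boldsymbol\lambda}(T-r,Y)\,dr+\sqrt\eta\,dW(r).$$

It is the probability flow when $\eta=0$ and the reverse SDE when $\eta=1$. The KL barycenter of the noised laws $\mu_i*\gamma_t$ has density proportional to $\prod_iu_i(t,\cdot)^{\lambda_i}$.

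**Corollary 2.** *Let all $\lambda_i>0$. If $Y(T-t)$ has this barycenter as its law for all $t$ in some open interval, then $\mu_1,\dots,\mu_k$ form a Gaussian shift family.*

## 4 UNIQUE FACTORIZATION

Resonant weights do admit useful exact fusions. We classify them under the following assumption.

**Assumption 1.** Each law has a density that is $C^{3d}$ and strictly positive on a closed box $\prod_j[\alpha_j,\beta_j]$, and zero outside it. The box may depend on the law.

Positive densities on a cube are a standard model in the statistical theory of diffusion (Oko et al., 2023). Allowing different boxes includes targets that are singular with respect to every auxiliary.

Given such a density $p$, join two distinct coordinates $j,l$ when $\partial_j\partial_l\log p\not\equiv0$. Then $\log p$ is a sum of functions of the connected components $B$ of this graph. Hence

$$p(x)=\prod_Bp_B(x_B),$$

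where the $p_B$ are the marginals. We call each pair $\pi=(B,p_B)$ a *prime* and write $\pi\mid p$. Let $s_\pi$ be the score of $p_B$, regarded as a vector field on $\mathbb R^d$ with zero components outside $B$. The Gaussian kernel factorizes, so

$$s_p=\sum_{\pi\mid p}s_\pi. \tag{1}$$

Our main theorem says that (1) accounts for every linear relation. Define the *weight* of a prime by $\lambda(\pi)=\sum_{i:\,\pi\mid\mu_i}\lambda_i$.

**Theorem 3.**

1. *Let $\pi_1,\dots,\pi_N$ be distinct primes. For all but countably many $t$, the fields $s_{\pi_1}(t,\cdot),\dots,s_{\pi_N}(t,\cdot)$ are linearly independent modulo affine functions.*
2. *Let $\nu,\mu_1,\dots,\mu_k$ satisfy Assumption 1. For all but countably many $t$ and for every $\boldsymbol\lambda$,*
$$s_\nu(t,\cdot)=s_{\boldsymbol\lambda}(t,\cdot)\quad\Longleftrightarrow\quad\lambda(\pi)=\mathbf 1\{\pi\mid\nu\}\ \text{ for every prime }\pi .$$
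3. *Let $\mu_1,\dots,\mu_k$ satisfy Assumption 1 with a common box, and place no assumption on the target. The fusion is exact if and only if every prime has weight $0$ or $1$. The fused law is then the product of the primes of weight $1$.*

Within this class, a finite library of models has only finitely many exact fusions. If each model consists of a single prime, it has none besides the models themselves. The densities need not be analytic, and the identity is needed for only one weight vector at one generic noise level.

Following Bradley et al. (2025), a background $p_b$ and concepts $p_1,\dots,p_m$ are *Factorized Conditionals* if the coordinates split into possibly empty sets $M_b,M_1,\dots,M_m$ with

$$p_b(x)=p_b(x_{M_b})\prod_ip_b(x_{M_i}),\qquad p_i(x)=p_i(x_{M_i})\,p_b(x_{M_i^c}).$$

They proved that this condition makes $s_b+\sum_i(s_i-s_b)$ exact.

**Corollary 3.** *Let $p_b,p_1,\dots,p_m$ satisfy Assumption 1, and suppose that $s_b+\sum_i(s_i-s_b)=s_\nu$ for all $t$. If the boxes coincide, or if $\nu$ satisfies Assumption 1, then $p_b,p_1,\dots,p_m$ are Factorized Conditionals.*

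The classification is also stable under small errors.

**Corollary 4.** *Fix $d$, $\boldsymbol\lambda$, $K$, a box $Q$ and a bounded open interval $I\subset(0,\infty)$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\nu,\mu_1,\dots,\mu_k$ be laws on $Q$ whose log-densities have $C^{3d+1}$ norm at most $K$. If*

$$\int_I\int_Q|s_\nu-s_{\boldsymbol\lambda}|^2\,dx\,dt\le\delta,$$

*then their densities are uniformly within $\varepsilon$ of a tuple satisfying the prime condition of Theorem 3(2).*

## 5 EXACT COMPOSITION IN NONLINEAR FEATURES

Theorem 3 does not extend to all smooth densities on $\mathbb R^d$. Let $P_1,\dots,P_m$, with $m\ge2$, be real symmetric matrices satisfying

$$P_jP_l+P_lP_j=2\delta_{jl}I.$$

Such Clifford systems also underlie quadratic harmonic morphisms (Ou and Wood, 1996). For $0<b<m^{-1/2}$ and $\theta\in\mathbb R^m$, define the Gaussian mixture

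$$\mu_\theta=\sum_{\epsilon\in\{\pm1\}^m}\ \prod_{j=1}^m\frac{e^{\theta_j\epsilon_j}}{2\cosh\theta_j}\ \mathcal N\Big(0,\ I+b\sum_j\epsilon_jP_j\Big).$$

**Theorem 4.** *The laws $\mu_\theta$ are distinct, and none is a product over a nontrivial linear splitting of $\mathbb R^d$. Nevertheless, at every noise level,*

$$s_{\mu_\theta}=s_{\mu_0}+\sum_{j=1}^m\big(s_{\mu_{\theta_je_j}}-s_{\mu_0}\big).$$

Concept $j$ acts on the quadratic feature $x^TP_jx$. The smallest example has $d=m=2$, with features $x_1^2-x_2^2$ and $2x_1x_2$. It gives an exact composition that is not of Factorized Conditional form in any basis.

## 6 CONCLUSION

Averaging scores is exact only for Gaussian shifts. For smooth densities on boxes, exact score arithmetic can only recombine independent factors of the given models. On unbounded domains there are further, nonlinear mechanisms.

Three questions remain open. First, we have not classified resonant fusions for general compactly supported laws. Second, Corollary 4 gives no rate, and its $\delta$ may depend on the dimension. Third, our results concern the score and the path of marginals, so they do not exclude an inexact sampler having the desired law at its final time alone.

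## References

- F. Alesiani, J. Warrell, T. Bien, H. Christiansen, M. Ferraz and M. Niepert (2026). Logical guidance for the exact composition of diffusion models. arXiv:2602.05549.
- S. Angenent (1988). The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* 390.
- A. Bradley and P. Nakkiran (2024). Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.
- A. Bradley, P. Nakkiran, D. Berthelot, J. Thornton and J. Susskind (2025). Mechanisms of projective composition of diffusion models. *ICML*.
- M. Chidambaram, K. Gatmiry, S. Chen, H. Lee and J. Lu (2024). What does guidance do? A fine-grained analysis in a simple setting. *NeurIPS*.
- E. M. Chirka (1989). *Complex Analytic Sets*. Kluwer.
- Y. Du et al. (2023). Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. *ICML*.
- J. Ho and T. Salimans (2022). Classifier-free diffusion guidance. arXiv:2207.12598.
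- Yu. V. Linnik and I. V. Ostrovskii (1977). *Decomposition of Random Variables and Vectors*. AMS.
- H. Liu, J. T. Ye, J. Blanchet and N. Si (2025). ScoreFusion: Fusing score-based generative models via Kullback–Leibler barycenters. *AISTATS*; arXiv:2406.19619.
- N. Liu, S. Li, Y. Du, A. Torralba and J. Tenenbaum (2022). Compositional visual generation with composable diffusion models. *ECCV*.
- K. Oko, S. Akiyama and T. Suzuki (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.
- Y.-L. Ou and J. C. Wood (1996). On the classification of quadratic harmonic morphisms between Euclidean spaces. *Algebras Groups Geom.* 13.
- R. Razafindralambo, R. Sun, F. Precioso, D. Garreau and P.-A. Mattei (2026). When are two scores better than one? Investigating ensembles of diffusion models. arXiv:2601.11444.
- M. Skreta et al. (2025). Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. *ICML*.
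- D. Soiffer, C. Squires, Y. Guan, J. Hartford and P. Ravikumar (2026). Catastrophic compositional generation: Why vanilla diffusion models fail to extrapolate. arXiv:2606.23920.
- E. M. Stein (1993). *Harmonic Analysis*. Princeton University Press.
- S. I. Valdimarsson (2008). Optimisers for the Brascamp–Lieb inequality. *Israel J. Math.* 168.

# Supplementary Materials

Sections A, B and C prove the results of Sections 3, 4 and 5. We use basic facts about complex analytic sets, as in Chirka (1989).

## A PROOF OF RESULTS IN SECTION 3

### A.1 Preliminaries and Basic Tools

For any law $\mu$, the integral

$$u_\mu(t,z)=(2\pi t)^{-d/2}\int e^{-(z-x)\cdot(z-x)/2t}\,\mu(dx)$$

is holomorphic on $\{\operatorname{Re}t>0\}\times\mathbb C^d$. For real $t>0$ it has no real zeros, and

$$|u_\mu(t,z)|\le(2\pi t)^{-d/2}e^{|\operatorname{Im}z|^2/2t}. \tag{2}$$

**Lemma 1.** *Let $Z\subset\mathbb C^d$ be a nonempty closed analytic hypersurface disjoint from $\mathbb R^d$. Then $Z$ has a smooth point at which the gradient $\xi$ of a local defining function satisfies $\xi\cdot\xi\ne0$.*

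*Proof.* This is clear for $d=1$, so let $d\ge2$. The function

$$\varphi(x+\mathrm iy)=|y|+\tfrac12\sqrt{1+|x|^2}$$

attains its minimum on $Z$ at some $z^*=x+\mathrm iy$, where $y\ne0$. Its differential there is $v\mapsto\operatorname{Re}(\xi^*\cdot v)$, with

$$\xi^*=\frac{x}{2\sqrt{1+|x|^2}}-\mathrm i\frac y{|y|},\qquad \operatorname{Re}(\xi^*\cdot\xi^*)\le\tfrac14-1<0 .$$

It suffices to show that $\xi^*$ is a limit of normals at smooth points.

Let $f$ be a reduced local equation of $Z$ at $z^*$, with lowest homogeneous part $f_m$. By minimality, $\varepsilon^{-m}f(z^*+\varepsilon v)$ is zero-free on any compact subset of $\{\operatorname{Re}(\xi^*\cdot v)<0\}$ once $\varepsilon>0$ is small. Hurwitz's theorem shows that $f_m$ is zero-free on this half-space. By homogeneity it is zero-free wherever $\xi^*\cdot v\ne0$. Hence $f_m$ is a multiple of $(\xi^*\cdot v)^m$.

Take linear coordinates $(w,w')$ centered at $z^*$, with $w=\xi^*\cdot(z-z^*)$. By Weierstrass preparation, $Z$ is locally the zero set of a monic polynomial of degree $m$ in $w$. Its discriminant $D(w')$ is not identically zero. The form of $f_m$ shows that its roots are $o(|w'|)$.

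Choose a closed ball $V\subset\mathbb C^{d-1}$ on which the lowest homogeneous part of $D$ does not vanish. For small $\varepsilon$, $D$ has no zeros on $\varepsilon V$. So $Z$ contains a graph $w=h(w')$ over $\varepsilon V$, consisting of smooth points, with $h$ holomorphic and $h=o(\varepsilon)$. Cauchy's estimate gives $\nabla h=o(1)$ at the center. The normals $dw-dh$ therefore converge to $\xi^*$. ∎

**Lemma 2.** *If every $s_i-s_1$ is independent of $x$ for all $t>0$, then $\mu_1,\dots,\mu_k$ form a Gaussian shift family.*

*Proof.* Put $b_i(t)=s_i-s_1$. The Hessian $H=\nabla^2\log u_i$ does not depend on $i$. The heat equation gives

$$\partial_ts_i=\tfrac12\Delta s_i+Hs_i,\qquad \partial_tH=\tfrac12\Delta H+(s_1\cdot\nabla)H+H^2 .$$

The first equation yields $Hb_i=b_i'$. We claim that for every $m\ge0$,

$$Hb_i^{(m)}=\frac{b_i^{(m+1)}}{m+1}. \tag{3}$$

Suppose (3) holds for $m$. Its right side is independent of $x$, so the second equation gives

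$$(\partial_tH)b_i^{(m)}=H^2b_i^{(m)}=\frac{Hb_i^{(m+1)}}{m+1}.$$

Differentiating (3) in $t$ now proves it for $m+1$.

Let $E$ be the span of all $b_i^{(m)}(1)$. By (3), $H(1,x)$ preserves $E$, and its restriction to $E$ is independent of $x$. Being symmetric, it also preserves $E^\perp$. Thus $\log u_1(1,\cdot)$ is a quadratic on $E$ plus a function on $E^\perp$. Since $b_i(1)\in E$, we obtain $\mu_i*\gamma_1=\mathcal N(m_i,\Sigma')\otimes\rho'$ with common $\Sigma'$ and $\rho'$.

Dividing characteristic functions by $e^{-|\xi|^2/2}$ gives the result with $\Sigma=\Sigma'-I$. This matrix is positive semidefinite because characteristic functions are bounded. ∎

### A.2 Proof of Theorem 1

**Step 1: $R_t$ is defined by integer equations.** Fix $t>0$. Let $Z$ range over the irreducible components of the zero set of $\prod_iu_i(t,\cdot)$ in $\mathbb C^d$. Let $n_i(Z)$ be the order of vanishing of $u_i(t,\cdot)$ along $Z$. We claim that

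$$R_t=\Big\{c:\ \sum_ic_in_i(Z)=0\text{ for all }Z\Big\}. \tag{4}$$

If $c\in R_t$, then $\sum_ic_i\nabla u_i/u_i$ is affine as a meromorphic function. Its residue along $Z$, which is $\sum_ic_in_i(Z)$, must vanish.

Conversely, the right side of (4) is spanned by integer vectors. For such a vector, $\prod_iu_i^{c_i}$ has neither zeros nor poles, so it equals $e^Q$ with $Q$ entire. By (2), on each complex line through the origin it is a quotient of two entire functions of order at most two with the same zeros. Hadamard's factorization theorem shows that $Q$ has degree at most two on each such line. Hence $Q$ is quadratic and $c\in R_t$.

**Step 2: generic noise levels.** Let $c\in\mathbb Z^k\setminus R$. For some $x$, some third spatial derivative of $\sum_ic_i\log u_i(t,x)$ is a nonzero analytic function of $t$. So $c\in R_t$ for only countably many $t$. Outside the union of these countable sets, every integer vector of $R_t$ lies in $R$. By (4), $R_t=R$ there.

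**Step 3: the equations are subset sums.** Fix $t_0$ with $R_{t_0}=R$, a component $Z$ at time $t_0$, and $c\in R$. By Lemma 1, there is a smooth point $z_0\in Z$ with normal $\xi$ satisfying $\xi\cdot\xi\ne0$. This condition is open, so we may take $z_0$ off the other components.

Write $n_i=n_i(Z)$. The lowest Taylor term of $u_i(t_0,z_0+v)$ is $a_i(\xi\cdot v)^{n_i}$ with $a_i\ne0$. Since $\partial_t^mu_i=2^{-m}\Delta^mu_i$, Taylor expansion gives

$$\varepsilon^{-n_i}\,u_i\Big(t_0-\frac{\varepsilon^2}{\xi\cdot\xi},\ z_0+\varepsilon v\Big)\longrightarrow a_i\,\mathrm{He}_{n_i}(\xi\cdot v)$$

locally uniformly as $\varepsilon\to0$. Here $\mathrm{He}_n(w)=e^{-\partial_w^2/2}w^n$ is the Hermite polynomial. This is the classical splitting of a multiple zero under heat flow (compare Angenent, 1988).

The identity $\sum_ic_i\nabla^3\log u_i=0$ continues to complex $(t,z)$ and survives this rescaling. In the limit,

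$$\sum_{n\ge1}C_n\,(\log\mathrm{He}_n)'''=0,\qquad C_n=\sum_{i:\,n_i=n}c_i .$$

The largest zero of $\mathrm{He}_n$ increases strictly with $n$. If some $C_n$ were nonzero, the largest such $n$ would leave an uncancelled pole. Hence every $C_n=0$.

Let $\mathcal F$ consist of the nonempty sets $\{i:n_i(Z)=n\}$, over all $Z$ and $n\ge1$. We have shown that each $c\in R$ sums to zero on these sets. Conversely, those equations imply the equations in (4), and so $c\in R_{t_0}=R$. ∎

### A.3 Proof of Theorem 2

We first record a consequence of Theorem 1, applied to $\mu_0=\nu,\mu_1,\dots,\mu_k$:

$$(-1,\boldsymbol\lambda)\in R\ \text{ with }\boldsymbol\lambda\text{ non-resonant}\quad\Longrightarrow\quad\text{every }s_i-s_j\text{ is affine in }x\text{ for all }t. \tag{5}$$

Indeed, $(-1,\boldsymbol\lambda)$ sums to zero on each $S\in\mathcal F$ and on its complement. One of these two sets omits the index $0$, and non-resonance forces that set to be empty. So $S$ is the whole index set. Hence $R$ contains every vector whose entries sum to zero, which proves (5).

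Now suppose the fusion is exact. Then $\sum_i\lambda_i\log u_i-\log u_\nu=C(t)$. Differentiate in $t$ and use $\partial_t\log u=\frac12(\Delta\log u+|s|^2)$. The Laplacians cancel, leaving

$$2C'(t)=\sum_i\lambda_i|s_i|^2-|s_{\boldsymbol\lambda}|^2=\sum_{i<j}\lambda_i\lambda_j|s_i-s_j|^2 .$$

This quantity also appears in the weights of Skreta et al. (2025).

Under either hypothesis of the theorem, the products $\lambda_i\lambda_j$ are nonzero and have one sign. Each $s_i-s_j$ is therefore bounded in $x$. It is affine by (5), so it is constant in $x$, and Lemma 2 applies.

Conversely, the score of the Gaussian factor is $-(\Sigma+tI)^{-1}(x_E-m_i)$. This is affine in $m_i$, which gives exactness and the formula for $\nu$. ∎

### A.4 Proof of Corollaries 1 and 2

*Corollary 1.* Take $t$ with $R_t=R$ for the family $\nu,\mu_1,\dots,\mu_k$. The assumed identity and (5) make every $s_i-s_1$ affine at all noise levels.

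At any level $t'$, the posterior mean $x+t's_i(t',x)$ lies in the convex hull of the support of $\mu_i$. So these differences are bounded in $x$, hence constant, and Lemma 2 applies. Compact support forces $\Sigma=0$, and absolute continuity then forces $E=\{0\}$. Thus the $\mu_i$ coincide. Finally, $s_\nu(t,\cdot)=s_1(t,\cdot)$ gives $\nu*\gamma_t=\mu_1*\gamma_t$, so $\nu=\mu_1$.

The displayed minimum is attained, because the loss is lower semicontinuous in $\boldsymbol\lambda$. If it is zero, apply the first assertion to the subfamily with positive weights. There are only finitely many subfamilies, so the exceptional set remains countable. ∎

*Corollary 2.* Let $\bar u$ be the barycenter density, so that $\bar u\,s_{\boldsymbol\lambda}=\nabla\bar u$. On the given interval, the Fokker–Planck equation of the sampler reads

$$\partial_t\bar u=\tfrac{1+\eta}2\,\nabla\cdot(\bar u\,s_{\boldsymbol\lambda})-\tfrac\eta2\Delta\bar u=\tfrac12\Delta\bar u .$$

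Fix $t_0$ in the interval. Uniqueness of bounded solutions gives $\bar u(t)=\bar u(t_0)*\gamma_{t-t_0}$ for later $t$ in the interval. Thus the laws $\mu_i*\gamma_{t_0}$ fuse exactly. By Theorem 2, $s_i-s_1$ is independent of $x$ for $t>t_0$, and by analyticity for all $t$. Apply Lemma 2. ∎

## B PROOF OF RESULTS IN SECTION 4

For a density $p$ on a box, define the entire function

$$F_p(y,\tau)=\int e^{\,y\cdot x-\tau|x|^2/2}\,p(x)\,dx .$$

Then

$$u_p(t,x)=(2\pi t)^{-d/2}e^{-|x|^2/2t}F_p(x/t,1/t).$$

We study $F_p$ for large imaginary $\tau$. In that range, zeros arise when the contribution of an interior point cancels that of the boundary. Following these zeros as the interior point moves will recover $p$.

### B.1 Stationary Phase

For an interval $[\alpha,\beta]$ and parameters $\omega>0$, $a\in\mathbb R\setminus\{\alpha,\beta\}$, $\sigma\in\mathbb C$, put

$$Jf=\sqrt{\frac{\omega}{2\pi\mathrm i}}\int_\alpha^\beta e^{\mathrm i\omega(x-a)^2/2-\sigma(x-a)}f(x)\,dx,\qquad
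z=\frac{e^{\mathrm i\omega(a-\alpha)^2/2+\sigma(a-\alpha)}}{\mathrm i(a-\alpha)\sqrt{2\pi\mathrm i\omega}}, \tag{6}$$

and $\chi=\mathbf 1\{\alpha<a<\beta\}$. A sequence of parameters, or of paths of parameters, is *admissible* if, uniformly,

$$\omega\to\infty,\qquad\operatorname{Re}\sigma\to\infty,\qquad|\sigma|=O(\log\omega),$$

and $a$ stays in a compact subset of $\mathbb R\setminus\{\alpha,\beta\}$.

**Lemma 3.** *Along an admissible sequence,*

$$Jf=\chi f(a)+zf(\alpha)+o(|z|)\,\|f\|_{C^3},$$

*where the first term is omitted if $\chi=0$.*

*Proof.* For $g\in C^3[\alpha,\beta]$,

$$\int_\alpha^\beta e^{\mathrm i\omega(x-a)^2/2}g\,dx=\chi\sqrt{\frac{2\pi\mathrm i}{\omega}}\,g(a)+\left[\frac{e^{\mathrm i\omega(x-a)^2/2}g(x)}{\mathrm i\omega(x-a)}\right]_\alpha^\beta+O\big(\omega^{-3/2}\|g\|_{C^3}\big). \tag{7}$$

If $\chi=0$, this follows from two integrations by parts. If $\chi=1$, write $g=g(a)+(x-a)h$, where $\|h\|_{C^2}\le\|g\|_{C^3}$. For the constant term, use the Fresnel integral and integrate by parts twice in each tail. For the other term, integrate by parts once and use van der Corput's bound (Stein, 1993, Chapter VIII),

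$$\Big|\int_\alpha^\beta e^{\mathrm i\omega(x-a)^2/2}h'\,dx\Big|\le C\omega^{-1/2}\|h'\|_{C^1}.$$

Now apply (7) to $g=e^{-\sigma(x-a)}f$. The left endpoint contributes $zf(\alpha)$ to $Jf$. The right endpoint contributes $O(|z|e^{-(\beta-\alpha)\operatorname{Re}\sigma})\|f\|_\infty$. Finally,

$$\|g\|_{C^3}=O\big(|z|\sqrt\omega\,\log^3\omega\big)\|f\|_{C^3},$$

so the remainder contributes $O(|z|\,\omega^{-1/2}\log^3\omega)\|f\|_{C^3}$. ∎

On a box, we use one $\omega$ and vectors $a,\sigma$. These give $J_l,z_l,\chi_l$ in each coordinate $l$, and admissibility is required in each coordinate. We identify the triple $(\omega,a,\sigma)$ with the point

$$(y,\tau)=(-\mathrm i\omega a-\sigma,\ -\mathrm i\omega).$$

At this point, $G_p:=\big(\bigotimes_lJ_l\big)p$ equals $F_p$ times a nonvanishing factor that is holomorphic in $\sigma$.

Let $a^S$ denote $a$ with the coordinates in $S$ moved to their left endpoints, and abbreviate $a^{\{j\}}$ to $a^j$. Since $p\in C^{3d}$, Lemma 3 can be applied one coordinate at a time. This has two consequences along admissible sequences.

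**(I)** If $a$ is inside the box and $z$ is bounded, then $G_p=M_p+o(1)$, where

$$M_p(a,z)=\sum_Sp(a^S)\prod_{l\in S}z_l .$$

**(II)** Suppose that each coordinate satisfies $\chi_l=0$, or $z_l\to0$, or $|z_l|\to\infty$. Then $F_p\ne0$ eventually.

To see (II), divide $J_l$ by $z_l$ whenever $\chi_l=0$ or $|z_l|\to\infty$. Every functional is then asymptotic to evaluation at a single point. The normalized $G_p$ is therefore a value of $p$ on its closed box, up to $o(1)$.

We say that coordinate $l$ is *at rest* if $\sigma_l=\log\log\omega$. In that case $z_l\to0$, whatever the interval.

### B.2 Following the Zeros

In this subsection, $p$ is the density of a prime, and we use only the coordinates of its block. Translate so that all left endpoints are $0$. A *sheet* is a connected component of the complex manifold

$$\{F_p=0,\ \nabla_yF_p\ne0\}.$$

**Lemma 4.** *Consider an admissible sequence of continuous paths, with $a$ inside the box and $z$ bounded. Suppose that, uniformly along the paths, $M_p\to0$ and $|z_j\partial_{z_j}M_p|\ge c>0$.*

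*Then eventually, at each point of the path, there is a unique $\zeta$ with $|\zeta|<1$ such that adding $\zeta/a_j$ to $\sigma_j$ gives a zero of $F_p$. These corrections tend to zero uniformly, and the corrected path lies in one sheet.*

*Proof.* The correction preserves admissibility and multiplies $z_j$ by $e^\zeta$. Since $M_p$ is affine in $z_j$, (I) gives

$$G_p=(z_j\partial_{z_j}M_p)\,(e^\zeta-1)+o(1)$$

uniformly on $|\zeta|\le1$. By Rouché's theorem there is exactly one zero in the disc. It is simple and tends to $0$. It varies continuously along the path by the implicit function theorem. Simplicity means that $\partial_{y_j}F_p\neq0$, so the corrected path stays in one sheet. ∎

By uniqueness, a path that starts at a zero needs no correction at its starting point.

For an interior point $a$, put $\rho_j(a)=p(a)/p(a^j)$. A sequence of sheets $(Z_n)$ *reaches* $(j,a)$ if, for all large $n$, $Z_n$ contains a point $(\omega_n,a,\sigma_n)$ such that:

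- these points form an admissible sequence;
- every coordinate other than $j$ is at rest;
- $z_j\to-\rho_j(a)$.

**Lemma 5.** *There is one sequence of sheets that reaches $(j,a)$ for every coordinate $j$ and every interior point $a$.*

*Proof.* **Step 1: starting.** Fix $(j,a)$ and take $\omega_n=n$. Put the other coordinates at rest. Choose $\sigma_j$ with bounded imaginary part so that $z_j=-\rho_j(a)$. Then

$$\operatorname{Re}\sigma_j=\frac{\log n}{2a_j}+O(1),\qquad M_p\to0,\qquad z_j\partial_{z_j}M_p\to-p(a).$$

Lemma 4, applied to constant paths, gives sheets $Z_n$ that reach $(j,a)$.

**Step 2: moving the interior point.** Suppose $(Z_n)$ reaches $(j,a)$. Let $a(r)$, $0\le r\le1$, be the segment from $a$ to another interior point $a'$. Starting from the given zeros, set

$$\omega(r)=\omega(0)\frac{a_j^2}{a_j(r)^2},\qquad
a_j(r)\sigma_j(r)=a_j\sigma_j(0)+\log\frac{\rho_j(a(r))}{\rho_j(a)},$$

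and keep the other coordinates at rest. These paths are admissible. The quantity $\omega(r)a_j(r)^2$ is constant, so (6) gives

$$z_j(r)=z_j(0)\,\frac{\rho_j(a(r))}{\rho_j(a)}=-\rho_j(a(r))+o(1).$$

Hence $M_p\to0$ and $z_j\partial_{z_j}M_p=-p(a(r))+o(1)$. By Lemma 4, the same sheets reach $(j,a')$.

**Step 3: changing the coordinate.** Suppose $\partial_j\partial_l\log p\not\equiv0$. Then there is an interior point $a$ at which the positive numbers

$$A_0=p(a),\quad A_1=p(a^j),\quad A_2=p(a^l),\quad A_3=p(a^{\{j,l\}})$$

satisfy $A_0A_3\ne A_1A_2$. Otherwise, taking logarithms and differentiating would give $\partial_j\partial_l\log p\equiv0$.

Suppose $(Z_n)$ reaches $(j,a)$. Keep $\omega$ and $a$ fixed, with all coordinates other than $j,l$ at rest. For bounded $z$,

$$M_p=A_0+A_1z_j+A_2z_l+A_3z_jz_l+o(1).$$

The leading polynomial vanishes when $z_j=\phi(z_l)$, or equivalently $z_l=\psi(z_j)$, where

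$$\phi(w)=-\frac{A_0+A_2w}{A_1+A_3w},\qquad\psi(w)=-\frac{A_0+A_1w}{A_2+A_3w}.$$

The zeros and poles of $\phi$ and $\psi$ are strictly negative real numbers. Also $\phi(\mathrm i)\notin\mathbb R$, because $A_0A_3\ne A_1A_2$. Thus $\phi$ has a holomorphic logarithm near the segment $[0,\mathrm i]$, and $\psi$ has one near $[0,\phi(\mathrm i)]$. We follow two paths.

*First path.* Start at the zero given for $(j,a)$. Change $\operatorname{Im}\sigma_l$ by a bounded amount until $z_l$ lies on the positive imaginary axis. Then increase $\operatorname{Re}\sigma_l$ until $z_l=\mathrm i$. Meanwhile, keep $a_j\sigma_j-\log\phi(z_l)$ constant.

The path is admissible, and $z_j=\phi(z_l)+o(1)$ along it. So $M_p\to0$, while

$$z_j\partial_{z_j}M_p=-(A_0+A_2z_l)+o(1)$$

stays away from zero. Lemma 4 gives a point of $Z_n$ with $(z_j,z_l)\to(\phi(\mathrm i),\mathrm i)$.

*Second path.* Start at this new zero. Decrease $\operatorname{Re}\sigma_j$ to $\log\log\omega$, and then move $\operatorname{Im}\sigma_j$ to $0$. Meanwhile, keep $a_l\sigma_l-\log\psi(z_j)$ constant.

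Now $z_j$ stays within $o(1)$ of $[0,\phi(\mathrm i)]$, and $z_l=\psi(z_j)+o(1)$. The path is admissible, $M_p\to0$, and

$$z_l\partial_{z_l}M_p=-(A_0+A_1z_j)+o(1)$$

stays away from zero. Apply Lemma 4 in coordinate $l$. At the end, coordinate $j$ is at rest and $z_l\to\psi(0)=-\rho_l(a)$. So the same sheets reach $(l,a)$.

The graph of a prime is connected. Finitely many applications of Steps 2 and 3 therefore lead to any prescribed coordinate and interior point. ∎

### B.3 Proof of Theorem 3

**Part 1.** Extend each prime by a standard Gaussian in the remaining coordinates. This changes its score only by an affine function. By Theorem 1, it suffices to rule out a nontrivial combination $\sum_\pi C_\pi s_\pi$ that is affine at every noise level.

Suppose there is one, and discard the primes with $C_\pi=0$. Write $F_\pi$ for the transform of the density of $\pi$, regarded as a function on $\mathbb C^{d+1}$. By analytic continuation,

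$$\sum_\pi C_\pi\,\partial_{y_j}^3\log F_\pi=0\qquad\text{for every }j, \tag{8}$$

as an identity of meromorphic functions.

Choose $\pi=(B,p)$ with $|B|$ largest and, subject to this, with a box of largest volume. Translate all the densities together so that the left endpoints of this box are $0$. Let $(Z_n)$ be the sheets given by Lemma 5, and put

$$\widetilde Z_n=Z_n\times\mathbb C^{B^c}.$$

*Claim.* If $\pi'=(B',q)$ occurs in the relation and $F_{\pi'}$ vanishes identically on $\widetilde Z_n$ for infinitely many $n$, then $\pi'=\pi$.

Let $[0,\beta_l]$ and $[\alpha_l',\beta_l']$ be the sides of the boxes of $p$ and $q$. Fix $j\in B$, and fix an interior point $a$ of the box of $p$ whose coordinates avoid the endpoints of $q$. Consider the points at which $(Z_n)$ reaches $(j,a)$. In each coordinate of $B'\setminus B$, take $a_l$ to be the midpoint of $[\alpha_l',\beta_l']$ and put the coordinate at rest. Then $F_{\pi'}$ vanishes at infinitely many of the resulting points.

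If $j\notin B'$, all coordinates of $q$ are at rest, which contradicts (II). Hence $B\subset B'$, and maximality gives $B=B'$.

Let $z_j'$ be the quantity (6) for $[\alpha_j',\beta_j']$. Since $z_j$ has a nonzero limit, $|z_j'|$ is comparable to $e^{-\alpha_j'\operatorname{Re}\sigma_j}$. It tends to $0$ or $\infty$ unless $\alpha_j'=0$. So (II) forces

$$\alpha_j'=0\quad\text{and}\quad a_j<\beta_j'.$$

Letting $j$ and $a$ vary, the box of $q$ contains that of $p$. By maximality of the volume, the boxes are equal.

Finally, (I) applied to $q$ gives $q(a)-\rho_j(a)q(a^j)=0$. Equivalently,

$$\frac{q(a)}{p(a)}=\frac{q(a^j)}{p(a^j)}$$

for every $j\in B$ and every interior $a$. Thus $q/p$ is independent of every coordinate, and $q=p$. This proves the claim.

Now take $n$ so large that no other $F_{\pi'}$ vanishes identically on $\widetilde Z_n$. This is a connected complex manifold, so it has a point $(y^*,\tau^*)$ at which all the other $F_{\pi'}$ are nonzero. At that point $F_\pi=0$, and $\partial_{y_j}F_\pi\ne0$ for some $j$.

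On the $y_j$-line through this point, the left side of (8) has principal part $2C_\pi(y_j-y_j^*)^{-3}$. Hence $C_\pi=0$, a contradiction.

**Part 2.** By (1),

$$s_{\boldsymbol\lambda}-s_\nu=\sum_\pi\big(\lambda(\pi)-\mathbf 1\{\pi\mid\nu\}\big)s_\pi .$$

Apply Part 1 to the finitely many primes of $\nu,\mu_1,\dots,\mu_k$.

**Part 3.** Suppose the fusion is exact, and let $p_i$ be the density of $\mu_i$. Let $U(t,\cdot)$ be the convolution of the indicator of the box with $\gamma_t$. Each ratio $u_i/U$ lies between $\min p_i$ and $\max p_i$. Since the weights sum to one,

$$g_t:=\prod_iu_i^{\lambda_i}=U\prod_i(u_i/U)^{\lambda_i}\le CU\le C.$$

As $t\to0$, $g_t\to\prod_ip_i^{\lambda_i}$ inside the box, and the integral of $U$ outside the box tends to zero. So $g_t$ converges in $L^1$.

Exactness gives $u_\nu=g_t/\int g_t$. Hence $\nu$ has density proportional to $\prod_ip_i^{\lambda_i}$ on the box, and it satisfies Assumption 1. Part 2 now shows that every prime has weight $0$ or $1$.

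Conversely, suppose every prime has weight $0$ or $1$. For each coordinate $j$, every $\mu_i$ has exactly one prime containing $j$. The primes containing $j$ therefore have total weight one. So the blocks of the primes of weight one partition the coordinates. By (1), the product of these primes has score $s_{\boldsymbol\lambda}$. ∎

### B.4 Proof of Corollaries 3 and 4

*Corollary 3.* By Theorem 3, every prime has weight $0$ or $1$. If a prime of $p_b$ divides exactly $N$ of the $m$ concepts, its weight is $N-(m-1)$. So at most one concept lacks it.

Let $M_i$ be the union of the blocks of those primes of $p_b$ that $p_i$ lacks. These sets are disjoint. Let $M_b$ contain the remaining coordinates. Then $p_b$ factorizes over this partition. Each $p_i$ contains every prime of $p_b$ outside $M_i$, so $p_i(x)=p_i(x_{M_i})\,p_b(x_{M_i^c})$. ∎

*Corollary 4.* Otherwise there is a sequence of tuples whose loss tends to zero and which stay at distance at least $\varepsilon$ from every tuple satisfying the prime condition. By Arzelà–Ascoli, the log-densities converge in $C^{3d}$ along a subsequence. The limits satisfy Assumption 1, and the scores converge pointwise.

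By Fatou's lemma and continuity, the limits satisfy $s_\nu=s_{\boldsymbol\lambda}$ on $I\times Q$. By analyticity, the identity holds everywhere. Theorem 3(2) shows that the limiting tuple satisfies the prime condition, a contradiction. ∎

## C PROOF OF RESULTS IN SECTION 5

*Proof of Theorem 4.* Put $P_\epsilon=\sum_j\epsilon_jP_j$. Anticommutation gives $P_\epsilon^2=mI$. For $l\ne j$ it also gives $P_lP_jP_l=-P_j$, so every $P_j$ has trace zero. Hence $P_\epsilon$ has eigenvalues $\pm\sqrt m$ with equal multiplicities. With $D=(1+t)^2-mb^2$,

$$\big((1+t)I+bP_\epsilon\big)^{-1}=\frac{(1+t)I-bP_\epsilon}{D},\qquad\det\big((1+t)I+bP_\epsilon\big)=D^{d/2}.$$

Summing over $\epsilon$ gives, for all $t\ge0$,

$$u_{\mu_\theta}(t,x)=(2\pi)^{-d/2}D^{-d/4}\,e^{-(1+t)|x|^2/2D}\prod_{j=1}^m\frac{\cosh\big(\theta_j+b\,x^TP_jx/2D\big)}{\cosh\theta_j}. \tag{9}$$

The logarithm of (9) is a sum of terms that each involve at most one $\theta_j$. This proves the score identity.

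The covariance of $\mu_\theta$ is $I+b\sum_j\tanh(\theta_j)P_j$. The $P_j$ are linearly independent, so the laws are distinct.

It remains to exclude a linear factorization. By (9) at $t=0$, the density is entire and vanishes on a quadric

$$Z=\{x\in\mathbb C^d:\ x^TP_1x=\kappa\},\qquad\kappa\ne0 .$$

This quadric is irreducible and spans $\mathbb C^d$, because $P_1$ is invertible and $d\ge2$.

Suppose the density were a product over a nontrivial linear splitting. Both factors would be entire, and by irreducibility one of them would vanish on $Z$. The zero set of that factor is invariant under translation along some line $\mathbb Cv$ with $v\ne0$. So is each of its irreducible components, including $Z$. This gives $x^TP_1v=0$ for all $x\in Z$, and hence $v=0$, a contradiction. ∎
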